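# Near-Optimal Differentially Private Score-Based Causal Discovery in Well-Specified Nonlinear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Several private methods for nonlinear causal discovery have been proposed, but little is known about the accuracy that a score-based method can reach. Suppose that $n$ records are drawn from an acyclic model on $p$ variables. Its mechanisms lie in a known class whose metric entropy and sub-exponential bound on log-density ratios are polylogarithmic. For $\epsilon\le1$, we give an $(\epsilon,\delta)$-differentially private algorithm that returns an acyclic model with excess log-likelihood score, that is, Kullback–Leibler divergence from the truth, $\tilde O(p^{3/2}/(n\epsilon))$. It needs no faithfulness, minimum edge strength, known causal order, or bound on depth or out-degree. For a class of Gaussian additive noise models of in-degree two, we prove a lower bound that matches up to logarithms when $n\epsilon\ge\sqrt p$ and $\delta\le\epsilon/\sqrt p$. It holds even if the order is known and only a sparse graph is released. Under pure privacy, the rate for this class is $\tilde\Theta(p^2/(n\epsilon))$ when $n\epsilon\ge p$. The main tool is a query-release algorithm whose privacy cost in each round is tied to the number of models that the round eliminates. The results are information-theoretic, as the algorithm enumerates the model class.

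## Introduction

Causal discovery looks for a directed acyclic graph (DAG) that explains observed data. Constraint-based methods build the graph from conditional independence (CI) tests. Score-based methods maximize a fit criterion under an acyclicity constraint. They include likelihood methods for additive noise models (ANMs) (Bühlmann, Peters, and Ernest 2014) and continuous optimization methods such as NOTEARS (Zheng et al. 2018).

Private causal discovery began with the bivariate ANM (Kusner et al. 2016) and with private versions of the PC algorithm (Xu, Yuan, and Wu 2017; Wang, Pang, and Song 2020). (Zhang et al. 2023) takes up nonlinear numerical data with a regression-based CI test. That work gives no accuracy bound, and it names privacy for continuous optimization methods as an open direction. Private tests with validity and power guarantees have since been developed (Kalemaj, Kasiviswanathan, and Ramdas 2023; Kim and Schrab 2023). On the score-based side, there are private versions of greedy search (Gradu et al. 2022) and of continuous optimization (Ma et al. 2022; Bhattacharjee and Tandon 2024; Fassy El Fehri, Bellet, and Bastien 2025). For undirected models of bounded width, sample complexity bounds are given in (Zhang et al. 2020).

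To our knowledge, these works leave a basic question open: how close to the best score can any private algorithm come? If the causal order is known, each node can be fitted separately, and composition costs a factor $\sqrt p$. Otherwise acyclicity couples the nodes. Selecting a whole model at once then costs a factor $p$, while estimating all local scores separately incurs a sampling error of $p/\sqrt n$. At constant $\epsilon$, both analyses require $n$ of order $p^2$ for a bounded excess score. We show that order $p^{3/2}$ is the right answer in the well-specified case.

This paper makes three contributions.

- We release $K$ sensitivity-one queries whose answers are close to one of $M$ public vectors. For $K\le M$, the privacy error is of order $\sqrt{\log M\log K}/\epsilon$, up to powers of $\log\log M$ and $\log(1/\delta)$ (Theorem 1). The median mechanism (Roth and Roughgarden 2010) with advanced composition gives $\sqrt{\log M}\,\log K/\epsilon$.
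- We obtain excess score $\tilde O(p^{3/2}/(n\epsilon))$ for well-specified classes with polylogarithmic entropy and envelope (Theorem 2). This covers Gaussian ANMs of bounded in-degree whose mechanisms are small bounded neural networks (Corollary 1).
- We prove matching lower bounds, up to logarithms, for approximate and pure privacy in an ANM class whose order is known (Theorem 3). Thus an unknown order costs only logarithmic factors in the worst case.

## Preliminaries

Throughout, $p\ge2$ and $\epsilon,\delta,\beta\in(0,1]$, except that $\delta=0$ denotes pure privacy. The letters $C,c$ are positive absolute constants.

### Differential Privacy

Two datasets are neighbors if they differ in one record. A function has sensitivity one if it changes by at most one between neighbors.

**Definition 1.** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if $\mathbb P[\mathcal A(\mathcal D)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(\mathcal D')\in O]+\delta$ for all neighbors and all events $O$. It is $\rho$-zCDP if the Rényi divergence of each order $\alpha>1$ between these two output laws is at most $\alpha\rho$.*

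We use three facts from (Bun and Steinke 2016). Pure $\epsilon$-DP implies $(\epsilon^2/2)$-zCDP. The parameters $\rho$ add under composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

Given utilities of sensitivity one on a finite set $F$, the *exponential mechanism* with parameter $\epsilon$ samples proportionally to $\exp(\epsilon\cdot\text{utility}/2)$ (McSherry and Talwar 2007). It is $\epsilon$-DP. With probability at least $1-e^{-\lambda}$, the selected utility is within $2(\ln|F|+\lambda)/\epsilon$ of the maximum.

The next lemma is a special case of the Rényi filter of (Feldman and Zrnic 2021).

**Lemma 1.** *Suppose an algorithm accesses the data through a bounded number of calls. The $i$-th call is $\epsilon_i$-DP, and both the call and $\epsilon_i$ are determined by earlier outputs. If $\sum_i\epsilon_i^2/2\le\rho$ for every possible output sequence, then the algorithm is $\rho$-zCDP.*

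*Proof.* Let $Z_i$ be the conditional log-likelihood ratio of the $i$-th output for two neighbors. Given the past, $\mathbb E e^{(\alpha-1)Z_i}\le e^{\alpha(\alpha-1)\epsilon_i^2/2}$. Hence $\exp\sum_i\big((\alpha-1)Z_i-\alpha(\alpha-1)\epsilon_i^2/2\big)$ has mean at most one. It follows that $\mathbb E e^{(\alpha-1)\sum_i Z_i}\le e^{\alpha(\alpha-1)\rho}$. □

### Nonlinear Causal Models

A *mechanism* for node $j$ consists of a parent set $S$ and a positive conditional density $q(x_j\mid x_S)$, which we write as $q(x)$. A *model* $Q$ chooses one mechanism $Q_j$ per node so that the resulting graph is acyclic. Its density is $Q(x)=\prod_jQ_j(x)$.

**Definition 2.** *Let each node $j$ have a set $\mathcal Q_j$ of at most $N$ mechanisms, and let $\mathcal M$ be any set of models built from them. Its description length is $a=\lceil\log_2(2pN)\rceil$. It has envelope $B\ge1$ if*
$$b(x)=\max_j\max_{q,q'\in\mathcal Q_j}\ln\frac{q(x)}{q'(x)}\quad\text{satisfies}\quad \mathbb E_Q\, e^{b/B}\le2\ \text{ for all }Q\in\mathcal M.$$

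We put $h=pa$, so that $|\mathcal M|\le2^h$. Infinite classes are treated by covering in Corollary 1.

### Private Score-Based Causal Discovery

The population score of $Q$ is $\mathbb E_P\ln Q(X)$, where $P$ is the true model. The *excess score* is therefore $\mathrm{KL}(P\|Q)$. For a DAG $\mathcal G$, let $\mathrm{KL}(P\|\mathcal G)$ be the infimum of this quantity over all distributions that factorize according to $\mathcal G$. Writing $H$ for differential entropy and $\mathrm{pre}(j)$ for the predecessors of $j$ in a topological order of $\mathcal G$, the chain rule gives
$$\mathrm{KL}(P\|\mathcal G)=\sum_j I(X_j;X_{\mathrm{pre}(j)}\mid X_{\mathrm{pa}(j)})=\sum_jH(X_j\mid X_{\mathrm{pa}(j)})-H(X),\tag{1}$$
where the last form requires finite entropies.

The excess score thus bounds the total violation of the graph's Markov conditions. By data processing, it also bounds the conditional mutual information of every CI statement implied by the graph. These guarantees remain meaningful when weak edges make exact recovery impossible.

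We write $\mathrm{Hel}^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$ and
$$\lambda=4\ln\frac{4npa}{\delta\beta}\ge11,$$
where $\beta$ is the failure probability. The notation $\tilde O$ hides powers of $\lambda$.

## Analysis of the Excess Score

Fix $P,Q\in\mathcal M$ and let $\Lambda=\ln(P/Q)$. We control moderate values of $\Lambda$ by the Hellinger distance, and large values one scale at a time. Define
$$t_0=4\sqrt p\,B\lambda,\qquad \mathcal T=\{2^it_0:\ i\ge0,\ 2^it_0\le pB\lambda\}.$$
Note that $|\mathcal T|\le\lambda$.

**Lemma 2.** *For all $P,Q\in\mathcal M$,*
$$\mathrm{KL}(P\|Q)\le(2+t_0)\,\mathrm{Hel}^2(P,Q)+\sum_{t\in\mathcal T}2t\,P(\Lambda\ge t)+\frac{pB\lambda}{n}.\tag{2}$$
*The same holds with $t_0$ replaced by $pB\lambda$ and the sum omitted.*

*Proof.* Let $\varphi(z)=z-1+e^{-z}$, so that $\mathrm{KL}(P\|Q)=\mathbb E_P\varphi(\Lambda)$. With $y=1-e^{-z/2}$,
$$\varphi(z)=y^2+2\big(-y-\ln(1-y)\big).$$
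The bracket is at most $y^2/2$ if $y\le0$. If $y>0$, it equals $\sum_{i\ge2}y^i/i\le y^2(1+z)/2$. Hence $\varphi(z)\le(2+z_+)y^2$.

Since $\mathbb E_P(1-e^{-\Lambda/2})^2=\mathrm{Hel}^2(P,Q)$, the region $\Lambda\le t_0$ contributes at most the first term. For $z>0$ we have $\varphi(z)\le z$, so the region $t_0<\Lambda\le pB\lambda$ contributes at most the sum. Since $\Lambda\le pb$, the remainder is at most
$$p\,\mathbb E_P[b;\,b>B\lambda]\le2pB\lambda e^{-\lambda}\le pB\lambda/n.$$
Splitting only at $pB\lambda$ gives the last claim. □

### Bounding the Hellinger Term

This step follows private hypothesis selection (Bun et al. 2019), with the test statistic of (Baraud and Birgé 2018). We allow up to $k\ge0$ records to be corrupted. Define
$$R(Q,Q')=\sum_{x\in\mathcal D}\frac{\sqrt{Q'(x)}-\sqrt{Q(x)}}{\sqrt{Q'(x)}+\sqrt{Q(x)}},\qquad r^2=\frac{200}{n}\Big(\frac{h+\lambda}{\epsilon}+k\Big).$$
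The utility $-\frac12\max_{Q'\in\mathcal M}R(Q,Q')$ has sensitivity one. Let $Q^0\in\mathcal M$ be drawn by the exponential mechanism with this utility and parameter $\epsilon/2$.

**Lemma 3.** *Suppose $\mathcal D$ differs in at most $k$ records from an i.i.d. sample of $P\in\mathcal M$. Then $\mathrm{Hel}(P,Q^0)\le r$ with probability at least $1-2e^{-\lambda}$.*

*Proof.* Fix $Q$. Put $f=\sqrt P$, $g=\sqrt Q$, $\psi=(f-g)/(f+g)$ and $D=\mathrm{Hel}^2(P,Q)$. Subtracting $\frac14\int(f^2-g^2)=0$ gives
$$\mathbb E_P\psi=\int(f-g)^2\frac{3f+g}{4(f+g)}\ge\frac D4.$$
Also $\mathbb E_P\psi^2\le D$ and $|\psi|\le1$. Therefore $\mathbb E_Pe^{-\psi/8}\le1-D/32+D/64\le e^{-D/64}$.

Apply Markov's inequality to the uncorrupted sample and take a union bound over $Q$. With probability at least $1-e^{-\lambda}$, every $Q$ satisfies
$$R(Q,P)\ge \tfrac n8\,\mathrm{Hel}^2(P,Q)-z,\qquad z=8(h+\lambda)+2k.$$
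By antisymmetry, $\max_{Q'}R(P,Q')\le z$. Except with a further probability $e^{-\lambda}$, the exponential mechanism gives $R(Q^0,P)\le z+8(h+\lambda)/\epsilon$. Combining the two bounds on $R(Q^0,P)$ proves the claim. □

### Bounding the Tail Terms

Lemma 3 can overlook a subpopulation of about $p/\epsilon$ records, on which $\Lambda$ may be of order $p$. However, such a large ratio must be spread over many nodes, so a few nodes suffice to exhibit it.

For $t\in\mathcal T$, let $m_t=\lceil32p^2B^2\lambda^3/t^2\rceil$. The *witness events* at scale $t$ are the sets
$$\Big\{x:\ \frac p{m_t}\sum_{i=1}^{m_t}\ln\frac{q_i(x)}{q'_i(x)}>\frac t2\Big\},$$
where each $(q_i,q_i')$ is a pair of mechanisms for a common node. Call this family $\mathcal E_t$. It has at most $(pN^2)^{m_t}$ members.

**Lemma 4.** *For all $P,Q\in\mathcal M$ and $t\in\mathcal T$, some $E\in\mathcal E_t$ satisfies*
$$Q(E)\le5/n\qquad\text{and}\qquad P(\Lambda\ge t)\le P(E)+4/n.$$

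*Proof.* We use Maurey's sampling argument. Draw a list $J$ of $m_t$ independent uniform nodes and set $\Lambda_J=\frac p{m_t}\sum_{j\in J}\ln(P_j/Q_j)$. If $b(x)\le B\lambda$, Hoeffding's inequality gives
$$\mathbb P_J\big(|\Lambda_J(x)-\Lambda(x)|\ge t/4\big)\le2\exp\Big(-\frac{m_tt^2}{32p^2B^2\lambda^2}\Big)\le\frac1n.$$
The event $b>B\lambda$ has probability at most $2e^{-\lambda}\le1/n$ under each of $P$ and $Q$. By Fubini's theorem, some fixed $J$ satisfies $(P+Q)(|\Lambda_J-\Lambda|\ge t/4)\le4/n$.

Take $E=\{\Lambda_J>t/2\}$. The second claim is immediate. For the first, $\mathbb E_Qe^\Lambda=1$ gives $Q(\Lambda>t/4)\le e^{-t/4}\le1/n$. □

## Private Causal Discovery Based on Witness Events

By Equ. (2), we need the counts of the events in $\mathcal E_t$ to accuracy about $p^{3/2}/t$. This is the order of $\sqrt{\log|\mathcal M|\log|\mathcal E_t|}$. We first give a general algorithm with that accuracy.

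### Releasing Queries under a Model Class

Let $v(\mathcal D)\in\mathbb R^K$ have coordinates of sensitivity one. Let $V_0\subset\mathbb R^K$ be a public nonempty set of at most $2^h$ vectors. Fix an integer $L\ge1$ such that $\ell=2^L$ satisfies $2K\le2^\ell$, and put $s_i=2^i$.

Like the median mechanism, Alg. 1 keeps a set of candidates and looks for a query on which their median is wrong. The difference is that it searches short public lists of queries first. It reaches a list of length $2^s$ only when any query found there would shrink the candidate set by a factor $2^{s/2}$. Its combination of doubling exponents and additive thresholds resembles the $\ell_\infty$ nearest neighbor search of (Indyk 2001).

---

**Algorithm 1: Query Release**

**Input:** $\mathcal D$, $v$, $V_0$, $L$, and parameters $\Delta,\lambda>0$.
**Output:** an estimate of $v(\mathcal D)$.

1. Set $V=V_0$.
2. If $V=\emptyset$, return $0$. Otherwise let $\mu$ be a coordinatewise median of $V$, and set $W_0=V$. Call the $2K$ maps $e(u)=\pm(u_\kappa-\mu_\kappa)$, $1\le\kappa\le K$, *deviations*.
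3. For $i=1,\dots,L$:
   - (a) Set $F_i=\emptyset$ and $W_i=W_{i-1}$. While some deviation $e$ has $e(u)>5i\Delta$ for more than $2^{-s_i}|V|$ vectors $u\in W_i$, add $e$ to $F_i$ and delete those vectors from $W_i$.
   - (b) If $i=L$, replace $F_i$ by the set of all deviations.
   - (c) Run the exponential mechanism on $F_i\cup\{\bot\}$ with parameter $2(s_i+\lambda)/\Delta$. The utility of $e$ is $e(v(\mathcal D))$, and that of $\bot$ is $(5i-2)\Delta$.
   - (d) If a deviation $e$ is selected, set $V=\{u\in W_{i-1}:e(u)>5(i-1)\Delta\}$ and go to Line 2.
4. Return $\mu$.

---

**Theorem 1.** *For any $\Delta,\lambda>0$, Alg. 1 is $\rho$-zCDP with*
$$\rho=\frac{6(2h+\ell)(\ell+\lambda^2)}{\Delta^2}.$$
*If some $u^*\in V_0$ satisfies $\|u^*-v(\mathcal D)\|_\infty\le\Delta$, then with probability at least $1-(2h+\ell)e^{-\lambda}$ the output is within $5L\Delta$ of $v(\mathcal D)$ in every coordinate.*

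*Proof.* A *round* is one execution of Lines 2–3 with $V\neq\emptyset$. At each level $i\ge0$ that a round reaches, every deviation $e$ satisfies
$$|\{u\in W_i:\ e(u)>5i\Delta\}|\le2^{-s_i}|V|.\tag{3}$$
For $i=0$ this is the definition of a median. For $i\ge1$ it is the stopping rule in Line 3(a).

Each step of Line 3(a) deletes more than $2^{-s_i}|V|$ vectors, so $|F_i|\le2^{s_i}$. This also holds after Line 3(b), because $s_L=\ell$. Hence $\ln|F_i\cup\{\bot\}|\le s_i$.

*Privacy.* The sets $V,W_i,F_i$ and the vector $\mu$ are functions of earlier selections, so each utility has sensitivity one. A round that ends at level $i$ contributes to the sum in Lemma 1 at most
$$\sum_{i'=1}^{i}\frac{2(s_{i'}+\lambda)^2}{\Delta^2}\le\frac{\frac{16}3s_i^2+4i\lambda^2}{\Delta^2}\le\frac{6s_i(\ell+\lambda^2)}{\Delta^2}.$$
Unless it is the last round, it leaves a nonempty set $V$ that is smaller by a factor of at least $2^{s_i/2}$, by Equ. (3) at level $i-1$. The values $s_i$ at which these rounds end therefore sum to at most $2h$. The last round adds at most $\ell$.

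This count holds for every sequence of selections, whatever the data. Lemma 1 gives the stated $\rho$. Since $i\le s_i$, the same count shows that there are at most $2h+\ell$ selections.

*Accuracy.* With the stated probability, every selection has utility within $\Delta$ of the maximum. On this event, we show that $u^*$ survives. Suppose $u^*\in W_{i-1}$.

If $\bot$ is selected at level $i$, then every $e\in F_i$ has $e(v(\mathcal D))\le(5i-1)\Delta$. Hence $e(u^*)\le5i\Delta$ for these $e$, and $u^*\in W_i$.

If a deviation $e$ is selected, then $e(v(\mathcal D))\ge(5i-3)\Delta$. Hence $e(u^*)\ge(5i-4)\Delta>5(i-1)\Delta$, and $u^*$ belongs to the new $V$.

So $V$ never becomes empty, and the algorithm stops after selecting $\bot$ at level $L$. As $F_L$ contains all deviations, $\|v(\mathcal D)-\mu\|_\infty\le5L\Delta$. □

### The Discovery Algorithm

For $t\in\mathcal T$, let $\ell_t$ be the power of two in $[2am_t,4am_t)$, so that $2|\mathcal E_t|\le2^{\ell_t}$. Since $32\lambda\le m_t\le3p\lambda$, the definitions give
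$$\lambda\le\ell_t\le12h\lambda,\qquad \log_2\ell_t\le\lambda,\qquad t\sqrt{h\ell_t}\le16\,aBp^{3/2}\lambda^{3/2}.\tag{4}$$
Set
$$\Delta_t=\frac{250\lambda^2\sqrt{h\ell_t}}{\epsilon}+2k,\qquad M_t=13\lambda\Delta_t.$$
For $E\in\mathcal E_t$, define the observed and predicted counts
$$v^t_E(\mathcal D)=\min\{\#\{x\in\mathcal D:x\in E\},\,M_t\},\qquad u^t_E(Q)=\min\{nQ(E),\,M_t\}.$$
Truncating at $M_t$ removes the sampling error of order $\sqrt n$ that common events would otherwise have.

---

**Algorithm 2: Private Score-Based Causal Discovery**

**Input:** $\mathcal D$, $\mathcal M$, $B$, $\epsilon$, $\delta$, $\beta$, $k$.
**Output:** a model $\hat Q\in\mathcal M$ and its graph $\hat{\mathcal G}$.

1. Draw $Q^0$ as in Lemma 3.
2. For each $t\in\mathcal T$, run Alg. 1 with $v^t$, $V_0=\{u^t(Q):Q\in\mathcal M\}$, $L=\log_2\ell_t$, $\Delta_t$ and $\lambda$. Call the output $\mu^t$.
3. Return the first $\hat Q$, in a fixed ordering of $\mathcal M$, such that $\mathrm{Hel}(\hat Q,Q^0)\le r$ and $\|u^t(\hat Q)-\mu^t\|_\infty\le6\lambda\Delta_t$ for all $t\in\mathcal T$. If there is none, return $Q^0$.

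---

**Theorem 2.** *Let $\mathcal M$ have description length $a$ and envelope $B$, and let $\delta>0$. Alg. 2 is $(\epsilon,\delta)$-DP on all datasets. Suppose $\mathcal D$ differs in at most $k$ records from an i.i.d. sample of size $n$ from some $P\in\mathcal M$. Then, with probability at least $1-\beta$,*
$$\mathrm{KL}(P\|\hat{\mathcal G})\le\mathrm{KL}(P\|\hat Q)\le CB\lambda^6\Big(\frac{a\,p^{3/2}}{n\epsilon}+\frac{pk}{n}\Big).$$

*Proof. Privacy.* Line 1 is $(\epsilon/2)$-DP. By Equ. (4), $2h+\ell_t\le14h\lambda$ and $\ell_t+\lambda^2\le2\lambda\ell_t$. By Theorem 1, Line 2 is $\rho$-zCDP with
$$\rho\le\sum_{t\in\mathcal T}\frac{168\,h\ell_t\lambda^2}{\Delta_t^2}\le\frac{\epsilon^2}{9\lambda}.$$
Since $\ln(1/\delta)\le\lambda/4$, it is $(\epsilon/2,\delta)$-DP. Line 3 is post-processing.

*The true model predicts the counts.* Fix $t$ and $E\in\mathcal E_t$, and let $Y$ be the count of $E$ in the uncorrupted sample. If $nP(E)\le M_t$, Bernstein's inequality gives
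$$\mathbb P\big(|Y-nP(E)|>\Delta_t/2\big)\le2\exp\Big(-\frac{\Delta_t^2/4}{2M_t+\Delta_t/3}\Big)\le2e^{-\Delta_t/(108\lambda)}.$$
If $nP(E)>M_t$, then $Y$ stochastically dominates a binomial variable with mean $M_t$, so the same bound applies to $\mathbb P(Y<M_t-\Delta_t/2)$.

Equ. (4) and $\lambda\ge11$ give $\Delta_t\ge216\lambda\ell_t$. Corruption changes each count by at most $k\le\Delta_t/2$. A union bound over $\mathcal E_t$ now shows that
$$\|v^t(\mathcal D)-u^t(P)\|_\infty\le\Delta_t,$$
except with probability $2^{\ell_t}e^{-2\ell_t}\le e^{-\lambda}$.

Theorem 1 then gives $\|u^t(P)-\mu^t\|_\infty\le6\lambda\Delta_t$. Together with Lemma 3, this shows that $P$ meets the conditions of Line 3, except with probability at most $(2+\lambda+14h\lambda^2)e^{-\lambda}\le\beta$.

*The output is accurate.* When $P$ meets those conditions, so does $\hat Q$. Hence
$$\mathrm{Hel}^2(P,\hat Q)\le4r^2,\qquad \|u^t(P)-u^t(\hat Q)\|_\infty\le12\lambda\Delta_t.$$
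Let $E$ be the event given by Lemma 4 for $(P,\hat Q,t)$. Then $u^t_E(P)\le12\lambda\Delta_t+5<M_t$, so this coordinate is not truncated. With $\Lambda=\ln(P/\hat Q)$, we obtain
$$nP(\Lambda\ge t)\le12\lambda\Delta_t+9\le M_t.$$
By Equ. (4) and $t\le pB\lambda$,
$$tM_t\le CaBp^{3/2}\lambda^{9/2}/\epsilon+26pB\lambda^2k.$$
Also $(2+t_0)\,4r^2\le CB\lambda^2(ap^{3/2}/\epsilon+pk)/n$. Substituting into Equ. (2) and using $|\mathcal T|\le\lambda$ completes the proof. □

Line 1 alone is purely private. Taking $\delta=1$ in the definition of $\lambda$ and $k=0$, Lemmas 2 and 3 give
$$\mathrm{KL}(P\|Q^0)\le CB\lambda^2\,\frac{a\,p^2}{n\epsilon}\tag{5}$$
with probability at least $1-\beta$.

### Additive Noise Models

Consider all acyclic models of the form
$$X_j=f_j(X_{S_j})+\sigma_j\xi_j,\qquad |S_j|\le d,\quad f_j\in\mathcal F,\quad \sigma_j\in[1/2,2],\tag{6}$$
where the $\xi_j$ are independent standard normal variables and $\mathcal F$ is a known class of functions bounded by one. Let $\mathcal N(\eta)$ be the size of the smallest subset of $\mathcal F$ that approximates every member within $\eta$, by a function of the same arity, in the norm $\sup_z|f(z)|e^{-\|z\|_\infty}$.

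**Corollary 1.** *Let $\eta=c\beta/(np)^2$ and suppose $\mathcal N(\eta)<\infty$. For $\delta>0$, there is an $(\epsilon,\delta)$-DP algorithm that, given $n$ i.i.d. records from any model $P$ in Equ. (6), returns a model $\hat Q$ of the same form with*
$$\mathrm{KL}(P\|\hat Q)=\tilde O\Big(\big(d+\ln\mathcal N(\eta)\big)\frac{p^{3/2}}{n\epsilon}\Big)$$
*with probability at least $1-2\beta$. Under pure privacy, the same holds with $p^2$ in place of $p^{3/2}$.*

*Proof.* Restrict the functions to the cover and the $\sigma_j$ to a grid of spacing $\eta$. The resulting class $\mathcal M$ has $a=O(d\ln p+\ln\mathcal N(\eta)+\ln(1/\eta))$.

Under every model in Equ. (6),
$$b(X)\le6+4\|X\|_\infty^2\le14+32\max_j\xi_j^2.$$
Hence $\mathbb Ee^{b/128}\le2p$, and Jensen's inequality allows $B=128\log_2(2p)$.

Round $P$ to $\bar P\in\mathcal M$ with the same graph. The formula for the divergence between Gaussians gives
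$$\mathrm{KL}(P\|\bar P)\le Cp\eta^2\,\mathbb E_Pe^{2\|X\|_\infty}\le Cp^2\eta^2.$$
By Pinsker's inequality, the laws of the two $n$-samples are within total variation distance $\beta$. So Theorem 2, or Equ. (5), bounds $\mathrm{KL}(\bar P\|\hat Q)$ with probability at least $1-2\beta$. Finally,
$$\mathrm{KL}(P\|\hat Q)=\mathrm{KL}(P\|\bar P)+\mathrm{KL}(\bar P\|\hat Q)+\int(P-\bar P)\ln\frac{\bar P}{\hat Q}.$$
By Cauchy–Schwarz and $|\ln(\bar P/\hat Q)|\le pb$, the integral is at most $CpB\,\mathrm{Hel}(P,\bar P)\le CBp^2\eta\le CB/n$. □

For example, take networks of fixed depth with ReLU or tanh activations, $w$ weights in $[-1,1]$, and output clipped to $[-1,1]$. Discretizing the weights gives $\ln\mathcal N(\eta)=O(w\ln(w/\eta))$. For fixed $d$ and $w$, the excess score is $\tilde O(p^{3/2}/(n\epsilon))$.

## Performance Evaluation

We evaluate Alg. 2 theoretically, first against all private algorithms and then against existing general tools.

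### Lower Bounds

For $\tau\ge1$, let $g_\tau(u)=\min\{1,\tau(u-\tau)_+\}$, and put $m=\lfloor(p-1)/3\rfloor$. The class $\mathcal M_0$ has independent standard normal sources $U,A_1,\dots,A_{2m}$, at most two further isolated standard normal nodes, and children
$$Y_j=\theta_j\,g_\tau(U)\tanh(A_{\iota(j)})+\xi_j,\qquad j=1,\dots,m.$$
Here $\theta\in[0,1]^m$ and $\iota:[m]\to[2m]$ is injective. All these models share a known causal order and have in-degree two.

The class is covered by Corollary 1 with $\ln\mathcal N(\eta)=O(\ln(1/\eta))$. Indeed, functions with $\tau>\ln(1/\eta)$ have norm at most $\eta$, and the others are $O(\ln(1/\eta))$-Lipschitz in $(\theta_j,\tau)$.

**Theorem 3.** *Let $2\le d\le cp$. Consider an algorithm that takes $n$ i.i.d. records and returns a DAG $\hat{\mathcal G}$ of in-degree at most $d$. If it is $(\epsilon,\delta)$-DP with $\delta\le\epsilon/\sqrt p$, then for some $P\in\mathcal M_0$, with probability at least $1/50$,*
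$$\mathrm{KL}(P\|\hat{\mathcal G})\ge c\min\Big\{p,\frac{p^{3/2}}{n\epsilon}\Big\}.$$
*If it is purely $\epsilon$-DP, the same holds with $p^2$ in place of $p^{3/2}$.*

The proof uses fingerprinting (Bun, Ullman, and Vadhan 2014) in the score-attack form of (Cai, Wang, and Zhang 2023), and packing (Hardt and Talwar 2010).

*Proof.* Write $\pi=\mathbb P(U>\tau)$. Every $\pi\in(0,1/8]$ corresponds to some $\tau\ge1$.

*Reduction to finding edges.* In the entropy form of Equ. (1), add $U$ to the conditioning set of every other node. This can only decrease the sum. Given $U$, the pairs $(A_{\iota(j)},Y_j)$ and the remaining variables are mutually independent. Therefore
$$\mathrm{KL}(P\|\hat{\mathcal G})\ge\sum_{j:\ Y_j,\,A_{\iota(j)}\text{ nonadjacent}}I(Y_j;A_{\iota(j)}\mid U)-I(U;X_{\mathrm{pa}(U)}).$$
The last term is at most $d\pi/2$. To see this, add all the $A_i$ to $\mathrm{pa}(U)$. Given $U$, the resulting vector has divergence at most $d\,g_\tau(U)^2/2$ from a standard normal vector.

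The standard Mills ratio bounds give $\mathbb P(g_\tau(U)=1)\ge c\pi$. On that event, the correlation of $Y_j$ and $A_{\iota(j)}$ is at least $c\theta_j$. Since $A_{\iota(j)}$ is Gaussian, their mutual information is at least half the squared correlation. Thus $I(Y_j;A_{\iota(j)}\mid U)\ge c\pi\theta_j^2$.

Call $Y_j$ *crowded* if it is adjacent to more than $m/100$ of the $A_i$. There are at most $dp\le4dm$ edges, so at most $400d$ children are crowded. Let $Z_j$ indicate that $Y_j$ is adjacent to $A_{\iota(j)}$ and is not crowded. Then
$$\mathrm{KL}(P\|\hat{\mathcal G})\ge c\pi(\Sigma-Cd),\qquad \Sigma=\sum_j\theta_j^2(1-Z_j).\tag{7}$$
Draw $\iota$ uniformly. As $d\le cp$ for a small enough constant, it suffices in each case to show that $\Sigma\ge0.04m$ with probability at least $1/50$.

*Case (1): approximate privacy.* Take $\pi=\min\{1/8,\sqrt m/(16n\epsilon)\}$, and draw the $\theta_j$ independently and uniformly from $[0,1]$. Let $G_j(z)=\mathbb E[Z_j\mid\theta_j=z]$.

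When $\theta_j=0$, the data do not depend on $\iota(j)$, which is uniform on $m+1$ indices given the other values of $\iota$. Hence $G_j(0)\le1/100$. Integration by parts gives
$$\sum_j\mathbb EZ_j-\frac m{100}\le\sum_j\int_0^1(1-z)G_j'(z)\,dz.$$
Differentiating the Gaussian likelihood shows that the right side equals $\sum_{i=1}^n\mathbb E\,\Gamma(x_i,\hat{\mathcal G})$, where $x_i$ is the $i$-th record and
$$\Gamma(x,\hat{\mathcal G})=g_\tau(U)\sum_j(1-\theta_j)Z_j\tanh(A_{\iota(j)})\,\xi_j.$$
Here $U$, $A$ and $\xi$ are computed from $x$, $\theta$ and $\iota$.

Let $\hat{\mathcal G}'$ be the output after $x_i$ is replaced by a fresh record. Given $(\theta,\iota)$, it is independent of $x_i$. So $\Gamma(x_i,\hat{\mathcal G}')$ has mean zero and mean absolute value at most $\pi\sqrt m$. For every graph, $|\Gamma|\le g_\tau(U)\sum_j|\xi_j|$, and this bound has mean at most $\pi m$.

Apply Definition 1 to the positive and negative parts of $\Gamma(x_i,\cdot)$, conditionally on both datasets and on $(\theta,\iota)$. Averaging gives
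$$\mathbb E\,\Gamma(x_i,\hat{\mathcal G})\le(e^\epsilon-1)\pi\sqrt m+2\delta\pi m\le\frac m{4n}.$$
Thus $\sum_j\mathbb EZ_j\le0.26m$, and $\mathbb E\Sigma\ge m/3-0.26m\ge0.07m$. Since $\Sigma\le m$, we have $\mathbb P(\Sigma\ge0.04m)\ge0.03$.

*Case (2): pure privacy.* Take $\pi=\min\{1/8,m/(20n\epsilon)\}$ and all $\theta_j=1$. Build a second dataset $\mathcal D_0$ from the same sources and noises with $\theta=0$. The two datasets differ only in records with $U>\tau$. By Markov's inequality, there are at most $4\pi n$ such records with probability at least $3/4$.

The output on $\mathcal D_0$ is independent of $\iota$. For that output, reveal $\iota$ one value at a time. Each $Z_j$ equals one with conditional probability at most $1/100$, so
$$\mathbb P\Big(\sum_jZ_j\ge m/4\Big)\le2^m100^{-m/4}\le e^{-0.45m}.$$
By group privacy, the corresponding probability on $\mathcal D$ is at most $1/4+e^{4\pi n\epsilon-0.45m}\le1/2$. Hence $\Sigma\ge3m/4$ with probability at least $1/2$.

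In both cases the probability bound holds on average over the parameters, so it holds for some fixed $P\in\mathcal M_0$. Equ. (7) completes the proof. □

**Corollary 2.** *Consider a class in Equ. (6) that contains $\mathcal M_0$, with fixed $d\ge2$ and $\ln\mathcal N(\eta)$ polylogarithmic in $1/\eta$. Let $p$ be sufficiently large, require outputs of in-degree at most $d$, and fix the failure probability at $1/100$. Then the minimax excess score is*

- *$\tilde\Theta(p^{3/2}/(n\epsilon))$ under $(\epsilon,\delta)$-DP, when $n\epsilon\ge\sqrt p$ and $(np)^{-O(1)}\le\delta\le\epsilon/\sqrt p$;*
- *$\tilde\Theta(p^2/(n\epsilon))$ under pure $\epsilon$-DP, when $n\epsilon\ge p$.*

This follows directly from Corollary 1 and Theorem 3.

### Comparison with General Tools

Table 1 lists what direct applications of earlier tools give when $a$ and $B$ are polylogarithmic. The first row is Equ. (5). The next two are routine calculations included for orientation. They multiply by $p$ the error of estimating every clipped local score, after discretization where needed.

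| Method | Excess score | Records for excess score at most 1 |
|---|---|---|
| Exponential mechanism over models | $p^2/(n\epsilon)$ | $p^2/\epsilon$ |
| Multiplicative weights (Hardt and Rothblum 2010) | $p^{5/4}/\sqrt{n\epsilon}$ | $p^{5/2}/\epsilon$ |
| Median mechanism with candidate set $\mathcal M$ | $p^{3/2}/(n\epsilon)+p/\sqrt n$ | $p^{3/2}/\epsilon+p^2$ |
| Alg. 2 | $p^{3/2}/(n\epsilon)$ | $p^{3/2}/\epsilon$ |

Table 1: Upper bounds, omitting logarithmic factors.

The third row already has the optimal order when $n\epsilon^2\le p$. The improvement of Alg. 2 is for larger $n$. At constant $\epsilon$, that range includes every sample size at which the worst-case excess score can be bounded by a constant.

## Conclusion & Future Work

For well-specified nonlinear causal models of polylogarithmic complexity, we determined the worst-case excess score of private causal discovery up to logarithms. In the ranges of Corollary 2, it is $p^{3/2}/(n\epsilon)$ under approximate privacy and $p^2/(n\epsilon)$ under pure privacy. The upper bound combines short witnesses for large likelihood ratios with a release algorithm that eliminates many models whenever it makes an expensive selection.

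Three limitations remain. First, Alg. 2 enumerates exponentially many models, so it provides a benchmark for continuous optimization methods rather than a practical replacement for them. Second, its accuracy requires the true model to lie in the class, apart from a bounded number of corrupted records, although its privacy holds for all data. Third, we have not shown that the linear dependence on metric entropy is optimal, which matters for rough nonparametric mechanisms.
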